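# Inference with a single treated cluster under arbitrary cluster-level shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one treated cluster, placebo tests allow shocks of any distribution but need the clusters to be alike. Tests based on a relative heterogeneity bound allow unknown variances but need normal estimators and exactly parallel trends. We treat both problems at once: each cluster estimate is an exchangeable shock of arbitrary distribution plus normal noise of unknown variance. We show that the worst-case size of the $t$-test is the larger of its normal-theory size and Chebyshev's bound, up to $2/(m-2)$ in the latter, where $m$ is the number of controls. We then add a placebo check that makes the $t$-interval valid in finite samples for every shock distribution. This protection can be free: some valid interval coincides with the normal-theory interval on homogeneous normal data, except with probability exponentially small in $m$. We find the sharp threshold on the heterogeneity bound above which this is possible. At the 5% level it is 1.03.

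**Keywords:** Cluster-robust inference, single treated cluster, aggregate shocks, placebo test, $t$-test, difference-in-differences.

## 1 Introduction

Many difference-in-differences studies compare one treated state with the remaining states. The estimation error then has two sources. One is sampling noise, which is close to normal but whose variance differs across states in unknown ways. The other is a shock to the whole state, such as a plant closure or a storm. This shock does not average out and need not be normal. Researchers seldom know which source dominates.

One literature concentrates on the shocks. Donald and Lang (2007) take them to be normal. Conley and Taber (2011) allow any distribution but assume identically distributed errors. Ferman and Pinto (2019) allow heteroskedasticity of known form, provided that the rescaled errors share one distribution and the number of controls diverges. Alvarez, Ferman and Wüthrich (2025) survey this work.

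A second literature concentrates on the noise and builds on Bakirov and Székely (2006) and Ibragimov and Müller (2010). Hagemann (2024) shows that one treated cluster suffices if its standard deviation is at most $\rho$ times those of the controls. Lau and Li (2025), our starting point, find the worst-case size of the $t$-test under such bounds. Both papers need asymptotically normal cluster estimates with a common control mean.

Neither approach survives the other's source of error. With many controls and $\rho=1$, shocks can push the size of the 5% $t$-test to 26%. With $\rho=2$, noise can push the size of the 5% placebo test to 33%. We know of no earlier procedure that is valid in finite samples when both sources are present and unknown.

We obtain three main results for the combined model.

1. We determine the worst-case size of the $t$-test (Theorem 4.1). With many controls, the 5% test of Lau and Li needs no change if $\rho$ exceeds about 2.28, and it fails for smaller $\rho$.
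2. We give an interval that is valid in finite samples for all shock distributions and all admissible variances (Theorem 4.2). With 50 controls and $\rho=2$, it is on average less than 2% longer than the normal-theory interval on homogeneous normal data.
3. We determine the cost of allowing shocks (Theorem 4.3). It vanishes to first order for every $\rho\ge1$. Above an explicit threshold $\rho_0$, a valid interval can equal the normal-theory interval except with exponentially small probability. Below $\rho_0$, no valid interval can.

Shocks do impose a minimum number of controls. No test has power tending to one if its level is below $1/(m+1)$, and this bound is sharp (Proposition 4.1).

Some ingredients have precedents. Without noise, the Chebyshev term in Theorem 4.1 is essentially the inequality of Saw, Yang and Mo (1984). Our rank bound adapts the tournament counting of Barber, Candès, Ramdas and Tibshirani (2021). Comparing two laws up to a factor and an additive error is a device from differential privacy. Einbinder et al. (2024) show that conformal intervals tolerate additive calibration noise when the clean law is symmetric and unimodal. We need no shape restriction, and the treated cluster may be the noisier one.

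Section 2 gives examples, Section 3 the procedure, and Section 4 the theory. Section 5 concludes. The proofs are in the appendices.

## 2 Motivating examples

Cluster $0$ is treated and clusters $1,\dots,m$ are controls.

**Example 2.1 (State-by-year shocks).** Individual $i$ in state $j$ and year $t$ has outcome
$$Y_{ijt}=a_j+b_t+\delta\,\mathbb 1[j=0]\,\mathrm{Post}_t+\eta_{jt}+U_{ijt}.$$
Let $X_j$ be the change in state $j$'s mean outcome from before to after the policy. Apart from the treatment effect, $X_j$ has two parts. The first is the change in $b_t+\eta_{jt}$, which may be skewed or heavy-tailed. The second is an average of the $U_{ijt}$, whose variance depends on the state's size and internal dependence.

**Example 2.2 (Trends that are not parallel).** Suppose that each cluster's untreated trend is drawn from a common unknown distribution. The cluster-level estimators then converge to different limits. The trends play the role of the shocks.

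## 3 Inference procedure

### 3.1 Assumptions

We observe
$$X_0=\delta+\eta_0+\sigma_0\xi_0,\qquad X_j=\eta_j+\sigma_j\xi_j\quad(j=1,\dots,m).\tag{1}$$

**Assumption 3.1.** The shock vector $(\eta_0,\dots,\eta_m)$ is exchangeable. The $\xi_j$ are independent standard normal variables, independent of the shocks.

**Assumption 3.2.** For given $\rho\ge1$ and $k\in\{1,\dots,m\}$, we have $\sigma_0\le\rho\sigma_{(k)}$, where $\sigma_{(k)}$ is the $k$th smallest of $\sigma_1,\dots,\sigma_m$.

The shocks need not have moments or be symmetric. Equal, constant shocks give the model of Lau and Li (2025), and zero noise gives the exchangeable model behind the placebo test. We do not consider $\rho<1$, because for any $\rho$ the shocks alone can make the $X_j$ i.i.d. normal. We set $k=1$ except in Corollary 4.1 and Proposition 4.1.

An interval is *honest* if it covers $\delta$ with probability at least $1-\alpha$ under every law allowed by these assumptions.

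Write $N=m+1$, $\nu=m-1$ and $s^2=\rho^2+1/m$. Let $\bar X$ and $S^2$ be the sample mean and variance of the controls. Let $Z$ be standard normal, with density $\varphi$ and tail $\bar\Phi$. Let $z$ and $t$ be the upper $\alpha/2$ quantiles of $Z$ and of Student's $t_\nu$. The closed-form interval of Lau and Li is
$$I^\circ=X_0-\bar X\pm c_mS,\qquad c_m=st.$$

### 3.2 Algorithm

Let $X^{[l]}$ and $X_{[l]}$ be the $l$th largest and $l$th smallest control estimates. For a rank $1\le l\le m/2$ and a multiplier $\lambda\ge1$, put
$$\beta=\begin{cases}\lambda(2l-1)/m,&\lambda<2,\\ \lambda l/N,&\lambda\ge2.\end{cases}$$

**Algorithm 3.1.** The inputs are $\alpha$, $\rho$, $m\ge19$, and a pair $(l,\lambda)$ with $\beta<\alpha/2$, chosen without reference to the data.

- **Step 1 (Statistics).** Compute $\bar X$, $S$ and $c_m$.
- **Step 2 (Margin).** With $p_1$ and $p_2$ as in Section 4.2, find the largest $v^*\ge0$ such that $p_1(v^*)\le\alpha$. Then choose $\kappa\ge0$ such that $p_2(v^*)\le\alpha$.
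- **Step 3 (Interval).** Report $[X_0-C^+,\,X_0-C^-]$, where
$$C^+=\max\{\bar X+c_mS,\ X^{[l]}+\kappa S\},\qquad C^-=\min\{\bar X-c_mS,\ X_{[l]}-\kappa S\}.$$

The choice $l=\lambda=1$ is available whenever $\alpha>2/m$.

### 3.3 Discussion

The algorithm rejects $\delta=0$ when the $t$-test rejects and the treated estimate also clears the $l$th most extreme control by $\kappa S$.

The two conditions protect against different configurations. When shocks are small relative to the noise, they raise $S$ enough to offset their effect on the numerator, so the $t$-test is valid. When shocks are large, the treated cluster's extra noise is small relative to $S$, so the margin absorbs it and the placebo check is valid. Step 2 makes the two ranges overlap. The level does not have to be split between the two conditions.

## 4 Theory

### 4.1 Worst-case size of the $t$-test

Let $\mathcal P$ be the set of laws allowed by the assumptions when $\delta=0$. Put $\alpha_c=\mathbb P[s|t_\nu|>c]$.

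**Theorem 4.1.** If $m\ge19$ and $c^2\ge3s^2$, then
$$\max\Big\{\alpha_c,\ \frac1{c^2}-\frac2{m-2}\Big\}\le\sup_{\mathcal P}\ \mathbb P\big[|X_0-\bar X|>cS\big]\le\max\Big\{\alpha_c,\ \frac1{c^2}+\frac2{m-2}\Big\}.$$

The two worst cases are therefore pure noise and pure shocks. Mixing them raises the size by at most $O(1/m)$.

Suppose that $\alpha\le2\bar\Phi(\sqrt3)\approx0.083$. If $c_m^{-2}+2/(m-2)\le\alpha$, the test based on $I^\circ$ has size exactly $\alpha$ over all of $\mathcal P$. For any fixed $\rho$, its size tends to $\max\{\alpha,(\rho z)^{-2}\}$ as $m\to\infty$.

### 4.2 An honest interval for every $\rho$

Define
$$\gamma(h)=\sup_{\mu>0}\frac{\mathbb P[|Z+\mu|>h]-2\bar\Phi(h)}{\mu^2},\qquad d(a)=\sup_{y\in\mathbb R}\Big\{\bar\Phi\Big(\frac{y+a}{\rho}\Big)-\lambda\bar\Phi(y)\Big\}\quad(a\ge0).$$
Lemma A.3 gives $d$ in closed form.

Let $\chi^2_\nu(R)$ denote a chi-square variable with noncentrality $R$, and let $U_v=\sqrt{\chi^2_\nu(\nu v)/\nu}$ be independent of $Z$. Put
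$$F(v)=\mathbb P[|Z|>tU_v],\qquad G(v)=\mathbb E\,d(\kappa U_v),\qquad \gamma_m=\mathbb E\sup_{h\ge tU_0}\gamma(h).$$
With $\theta=3/(2\nu)$, define
$$p_1(v)=\theta\alpha+(1-\theta)F(v)+\frac{(m+1)\gamma_m}{m\rho^2+1}\,v,\qquad p_2(v)=2\beta+2\theta G(0)+2(1-\theta)G(v).$$

**Theorem 4.2.** Let $m\ge19$. For any $\kappa\ge0$, the interval in Step 3 misses $\delta$ with probability at most
$$\sup_{v\ge0}\ \min\{p_1(v),p_2(v)\}.$$
If $\beta<\alpha/2$, then Step 2 has a solution and Algorithm 3.1 is honest.

A search over all shock distributions and all variances is thus replaced by a search over one number $v$.

**Example 4.1.** Take $m=50$, $\rho=2$, $\alpha=0.05$ and $l=\lambda=1$, so that $c_m=4.03$. Approximate evaluation of the integrals gives $\gamma_m\approx0.12$ and $v^*\approx1.5$. The margin $\kappa=1.4$ gives $p_2(v^*)\approx0.049$.

The interval differs from $I^\circ$ only if some control lies more than $2.63\,S$ from $\bar X$. For i.i.d. normal controls, the expected extension at each end is at most $m\,\mathbb E(X_1-\bar X-2.63S)_+$. This is below 2% of the expected half-length. These rounded values are illustrative and are not used in any proof.

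The next result covers $k\ge2$.

**Corollary 4.1.** Let $r=m-k+1\ge19$. Let $(c_r,l,\kappa)$ be the constants of Algorithm 3.1 for $r$ controls. Apply Step 3 to all $m$ controls, replacing $c_m$ and $\kappa$ by
$$c'=\Big\{\frac{m-1}{r-1}c_r^2+\frac{(m-1)(k-1)}{mr}\Big\}^{1/2},\qquad \kappa'=\kappa\sqrt{\frac{m-1}{r-1}}.$$
The resulting interval is honest. It remains so if the $k-1$ least noisy controls are replaced by arbitrary values.

For $m=50$, $k=2$, $\rho=2$ and $\alpha=0.05$, this gives $c'=4.076$. The value tabulated by Lau and Li is 4.072.

**Remark 4.1 (Spatial dependence).** For $k=1$, the proofs of Theorem 4.1 and of Theorem 4.2 with $\lambda\ge2$ need only that the law of the shocks be invariant under a transitive group of permutations. Stationary shocks on a circle or torus qualify, however strongly they are correlated.

**Remark 4.2 (Approximately normal noise).** Suppose that the noise vector is independent of the shocks and converges in distribution to that in (1), with $\sigma_0>0$. Couple it to its limit by Skorokhod's theorem. The endpoints $C^\pm$ are Lipschitz in the controls, and $\sigma_0\xi_0$ has a bounded density. Hence Algorithm 3.1 is asymptotically honest for fixed $m$, uniformly over shock distributions.

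### 4.3 The cost of allowing shocks

Let $\mathbb P^\circ$ be a benchmark law with equal, constant shocks and $\sigma_1=\dots=\sigma_m=\sigma_0/\rho>0$. In the family of such laws, $I^\circ$ inverts the uniformly most powerful unbiased test. So $I^\circ$ is what one would report knowing the variance ratios and knowing that shocks are absent.

Define
$$\rho_0=\sqrt{\frac{\gamma(z)}{z\varphi(z)}},$$
and let $\rho_1>1$ solve $\varphi(z)=2\rho_1\varphi(\rho_1z)$. Letting $\mu\to0$ in the definition of $\gamma$ shows that $\rho_0\ge1$.

**Theorem 4.3.** Fix $\rho\ge1$ and $\alpha<2\bar\Phi(\sqrt3)$. Below, $b_0>0$ depends only on $(\alpha,\rho)$, and $m$ is sufficiently large.

1. There are honest intervals whose length, divided by that of $I^\circ$, tends to one in $\mathbb P^\circ$-probability.
2. If $\rho>\rho_0$, there are honest intervals $I$ with $\mathbb P^\circ[I\ne I^\circ]\le e^{-b_0m}$. If also $\rho>\rho_1$, Algorithm 3.1 achieves this for suitable $(l,\lambda,\kappa)$.
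3. If $\rho<\rho_0$, every honest interval $I$ has $\mathbb P^\circ[I\ne I^\circ]\ge b_0/m$.

| $\alpha$ | $\rho_0$ | $\rho_1$ | $1/(z\sqrt\alpha)$ |
|---|---|---|---|
| 0.05 | 1.03 | 1.21 | 2.28 |
| 0.01 | 1.41 | 1.11 | 3.88 |

The last column is the threshold above which $I^\circ$ itself is honest for large $m$. At the 1% level, Algorithm 3.1 attains the sharp threshold $\rho_0$. At the 5% level, the range $1.03<\rho\le1.21$ is covered by a second construction based on a normality check. That construction also proves part 1. It relies on compactness and gives no explicit constants.

### 4.4 The number of controls

**Proposition 4.1.** Let $m\ge2$ and let $k$ be arbitrary.

1. A test of level $\alpha$ over $\mathcal P$ has power at most $(m+1)\alpha$ against every alternative with equal, constant shocks, however large $\delta$ is.
2. As $c\to\infty$, $\sup_{\mathcal P}\mathbb P[|X_0-\bar X|>cS]\to1/(m+1)$.

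So a bounded honest interval exists whenever $\alpha>1/(m+1)$, and none exists when $\alpha<1/(m+1)$. The requirement $\alpha>2/m$ of Algorithm 3.1 is within a factor of about two of this limit.

## 5 Conclusion

Given enough controls, a relative heterogeneity bound supports inference on a single treated cluster without normal estimators or exactly parallel trends. A placebo check restores validity under arbitrary exchangeable shocks, and above an explicit threshold it almost never changes the interval on homogeneous normal data. Our sharpness results concern $k=1$ and the benchmark law. Optimal intervals for larger $k$, or at non-normal shock distributions, remain open.

## Appendix A Technical lemmas

In this appendix $k=1$, $\delta=0$ and $m\ge19$.

### A.1 Reduction to elementary models

Every rejection region that we construct is open and is invariant to common changes of location and scale.

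If $\sigma_0=0$, replace $\sigma_0$ by $\rho\epsilon$ and each control variance $\sigma_j^2$ by $\sigma_j^2+\epsilon^2$. By the portmanteau theorem, upper bounds on rejection probabilities pass to the limit $\epsilon\downarrow0$. We may therefore assume $\sigma_0>0$ and rescale so that $\sigma_0=\rho$. Then $\sigma_j\ge1$ for every control.

Write each control's noise as a standard normal variable plus an independent symmetric remainder. Condition on the absolute remainders and on the unordered shocks, and subtract the average of all $N$ shocks. This leaves an *elementary model*
$$X_0=x_0+\rho\zeta_0,\qquad X_j=x_j+\zeta_j+\omega_je_j.$$
Here $x$ is a uniformly random rearrangement of a fixed vector with zero sum. The $\zeta_j$ are standard normal, the $\omega_j$ are fair signs, and all these variables are independent. The $e_j\ge0$ are fixed. It suffices to bound rejection probabilities in every elementary model.

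Put
$$\Lambda=\sum_{i=0}^mx_i^2,\qquad\Gamma=\sum_{j=1}^me_j^2,\qquad v=\frac{\Lambda+\Gamma}m.$$
Let $B$ and $R$ be the values that $X_0-\bar X$ and $\nu S^2$ would take if every $\zeta_j$ were zero. Given $(x,\omega)$, the variables
$$X_0-\bar X\sim\mathcal N(B,s^2)\qquad\text{and}\qquad\nu S^2\sim\chi^2_\nu(R)\tag{2}$$
are independent.

**Lemma A.1.** We have
$$\mathbb EB^2=\frac{N\Lambda+\Gamma}{m^2},\qquad\mathbb ER=\nu v,\qquad\operatorname{Var}R\le\theta(\nu v)^2.$$
If $P$ is a $[0,1]$-valued function of $(x,\omega)$ with mean $p$, then
$$m\,\mathbb E[(\nu v-R)P]\le(1-p)\Lambda+2\sqrt{p\,\Gamma(N\Lambda+\Gamma/2)}.\tag{3}$$

*Proof.* Each $x_i$ has second moment $\Lambda/N$, and $B=(Nx_0-\sum_j\omega_je_j)/m$. This gives $\mathbb EB^2$.

Put $D=Nx_0^2/m$ and $w_j=x_j+x_0/m$. Then $\sum_{j\ge1}w_j=0$ and $\sum_{j\ge1}w_j^2=\Lambda-D$. So $0\le D\le\Lambda$, and $\mathbb ED=\Lambda/m$. Expanding the squares gives
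$$\nu v-R=\Big(D-\frac\Lambda m\Big)+Q,\qquad Q=\frac1m\sum_{i\ne j}\omega_i\omega_je_ie_j-2\sum_jw_j\omega_je_j.$$
Since $\mathbb E[Q\mid x]=0$, we get $\mathbb ER=\nu v$.

The triangle inequality in $L^2$ gives $\mathbb Ew_j^2\le N\Lambda/m^2$. Hence $\mathbb EQ^2\le(2\Gamma^2+4N\Lambda\Gamma)/m^2$. Now (3) follows from $\mathbb E[DP]\le\Lambda/m$ and $\mathbb E[QP]\le(p\,\mathbb EQ^2)^{1/2}$.

Finally, $\mathbb ED^2\le\Lambda^2/m$, so
$$m^2\operatorname{Var}R\le\nu\Lambda^2+4N\Lambda\Gamma+2\Gamma^2\le\tfrac32\nu(\Lambda+\Gamma)^2.$$
The last step holds because $(4N/\nu-3)^2\le3-4/\nu$ for $m\ge19$. ∎

### A.2 Normal and chi-square tails

**Lemma A.2.** For $h>0$, $\gamma(h)\le\min\{\varphi(1),h^{-2}\}$. The function $\gamma$ is continuous, and it is nonincreasing on $[\sqrt3,\infty)$.

*Proof.* Put $g(\mu)=\mathbb P[|Z+\mu|>h]$. Then $g'(\mu)=\varphi(h-\mu)-\varphi(h+\mu)\le2\mu\varphi(1)$, which gives the first bound.

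We next show that $g(\mu)-g(0)\le\mu^2/h^2$. This is trivial for $\mu\ge h$. For $h/\sqrt2\le\mu\le h$ it follows from $g(\mu)\le\frac12+\bar\Phi(h)$.

For $\mu\le h/\sqrt2$, put $w=\mu/h$ and $y=h-\mu$. Then
$$g'(\mu)=\varphi(y)(1-e^{-2h\mu})\le\varphi(y)\min\{1,2h\mu\}.$$
Therefore
$$\frac{h^2g'(\mu)}{2\mu}\le\begin{cases}(5/4)^3\,y^3\varphi(y)<0.91,&w\le1/5,\\[2pt] y\varphi(y)/\{2w(1-w)\}<0.76,&1/5\le w\le1/\sqrt2.\end{cases}$$
Here we used $y^3\varphi(y)<0.463$ and $y\varphi(y)<0.242$. Integrating gives the second bound.

The derivative of $g(\mu)-g(0)$ with respect to $h$ is
$$2\varphi(h)-\varphi(h-\mu)-\varphi(h+\mu)=-2\varphi(h)\{e^{-\mu^2/2}\cosh(h\mu)-1\}.$$
Its absolute value is at most $\mu^2\sup|\varphi''|$, so $\gamma$ is Lipschitz.

Let $h\ge\sqrt3$. The derivative is nonpositive for $\mu\le1.6h$, because $y^{-2}\log\cosh y$ is decreasing and
$$\log\cosh(1.6h^2)\ge1.6h^2-\log2\ge1.28h^2.$$
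So for such $\mu$, raising $h$ lowers the ratio that defines $\gamma$. For $\mu>1.6h$, that ratio is always below $0.4/h^2$. Taking $\mu=h$ shows that $\gamma(h)\ge\{\frac12-2\bar\Phi(\sqrt3)\}/h^2>0.4/h^2$. Monotonicity follows. ∎

We use Craig's (1991) formula and the chi-square Laplace transform:
$$2\bar\Phi(h)=\frac2\pi\int_0^{\pi/2}e^{-h^2/(2\sin^2\phi)}d\phi,\qquad\mathbb Ee^{-y\chi^2_\nu(R)}=(1+2y)^{-\nu/2}e^{-yR/(1+2y)}.$$
Together they give
$$F(v)=\frac2\pi\int_0^{\pi/2}(1+2y)^{-\nu/2}\exp\Big(-\frac{\nu vy}{1+2y}\Big)d\phi,\qquad y=\frac{t^2}{2\nu\sin^2\phi}.\tag{4}$$

**Lemma A.3.** If $\rho=1$, then $d=0$. If $\rho>1$, put $b=2(\rho^2-1)\log(\lambda\rho)$. Then
$$d(a)=\bar\Phi(u)-\lambda\bar\Phi(\rho u-a),\qquad u=\frac{\rho a+\sqrt{a^2+b}}{\rho^2-1},$$
and $d$ decreases strictly to zero. For every $\rho\ge1$, each $H\in\{F,G\}$ is nonincreasing and convex, and
$$\mathbb EH(R/\nu)\le\theta H(0)+(1-\theta)H(v).\tag{5}$$

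*Proof.* The claim for $\rho=1$ is immediate, so let $\rho>1$. The function of $y$ that defines $d(a)$ has limits $1-\lambda\le0$ at $-\infty$ and $0$ at $+\infty$. Its derivative has the sign of
$$2\log(\lambda\rho)+(y+a)^2/\rho^2-y^2.\tag{6}$$
This concave quadratic is positive at zero, so the supremum is attained at its positive root. Solving for $u=(y+a)/\rho$ gives the formula. The envelope theorem gives $d'(a)=-\varphi(u)/\rho$.

Now put $a=\sqrt q$. Then
$$-\frac{\mathrm d}{\mathrm dq}\,d(\sqrt q)=\frac{\varphi(u)}{2\rho\sqrt q},\qquad(\rho^2-1)^2u^2=(\rho^2+1)q+b+2\rho\sqrt{q(q+b)}.$$
The identity
$$\sqrt{q(q+b)}=q+\frac1\pi\int_0^b\frac q{q+y}\sqrt{\frac{b-y}y}\,dy$$
shows that $u^2$ has a completely monotone derivative in $q$. Hence $e^{-u^2/2}$ is completely monotone. So is its product with $q^{-1/2}$, and therefore so is $d(\sqrt q)$. For these closure rules, see Schilling, Song and Vondraček (2012, Chapters 1 and 3).

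By Bernstein's theorem, $d(\sqrt q)$ is a nonnegative mixture of functions $e^{-yq}$ with $y\ge0$. The chi-square Laplace transform shows that $G$ is a mixture of the same type. By (4), so is $F$. This proves monotonicity and convexity.

It remains to prove (5) for an exponential $H$. We may assume $v>0$, since $R=0$ otherwise. Because $H''$ is nonincreasing, the Taylor remainder at $v$ divided by $(q-v)^2$ is largest at $q=0$. Using also $H'(v)\le0$, we obtain
$$H(q)\le H(v)+H'(v)(q-v)+\frac{H(0)-H(v)}{v^2}(q-v)^2\qquad(q\ge0).$$
Set $q=R/\nu$, take expectations and apply Lemma A.1. ∎

### A.3 Placebo ranks

**Lemma A.4.** In every elementary model,
$$\text{(i)}\quad\mathbb E\,\bar\Phi(X^{[l]}-x_0)\le\frac{2l-1}m,\qquad\text{(ii)}\quad\mathbb E\min\Big\{\bar\Phi(X^{[l]}-x_0),\frac12\Big\}\le\frac lN.$$

*Proof.* (i) The variables $W_i=x_i+\zeta_i$ are exchangeable. The left side is the probability that at most $l-1$ controls satisfy $W_j+\omega_je_j\ge W_0$. If $N$ is odd, discard one control, which can only raise this probability. This leaves an even number $N'\ge m$ of clusters.

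Schedule a round robin among them. There are $N'-1$ rounds, every cluster plays once in each round, and every pair meets once. If $i<i'$ meet in round $j$, record a loss for $i$ when $W_{i'}+\omega_je_j\ge W_i$. Record a loss for $i'$ when $W_i-\omega_je_j\ge W_{i'}$. Every game produces at least one loss.

By exchangeability and the symmetry of the signs, each cluster's number of losses has the same law as the count of controls above. Let $A$ be the set of clusters with at most $l-1$ losses. Counting the games within $A$ gives $\binom{|A|}2\le(l-1)|A|$, so $|A|\le2l-1$. The required probability is $\mathbb E|A|/N'\le(2l-1)/m$.

(ii) Let the $\zeta_i^*$ be i.i.d. with $\mathbb P[\zeta_i^*>y]=\min\{\bar\Phi(y),\frac12\}$, so that each equals $-\infty$ with probability one half. For $y\le0$, symmetry gives $\mathbb P[\zeta_j+\omega_je_j>y]\ge\frac12$. For $y>0$, this probability equals $\frac12\mathbb P[|Z+e_j|>y]\ge\bar\Phi(y)$.

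We can therefore couple the variables so that $X_j\ge W_j^*:=x_j+\zeta_j^*$ for every control. The left side of (ii) equals $\mathbb P[W_0^*>X^{[l]}]$. At most $l$ of the $W_i^*$ can strictly exceed the $l$th largest of the others, and each is equally likely to do so. ∎

### A.4 A normality check

When $S>0$, let $K$ be the Kolmogorov distance between the standard normal law and the empirical law of $(X_j-\bar X)/S$, $j\ge1$. When $S=0$, put $K=1$.

**Lemma A.5.** Let $v_0\ge0$ and $c_m'\to c'>0$. Put $\tau^2=1+(\rho^2-1)/(1+v_0)$. Then
$$\lim_{\epsilon\downarrow0}\ \limsup_{m\to\infty}\ \sup\ \mathbb P\big[K<\epsilon,\ |X_0-\bar X|>c'_mS\big]\le2\bar\Phi(c'/\tau),$$
where the supremum is over elementary models with $v\ge v_0$.

*Proof.* Suppose not. Then there are $m\to\infty$, $\epsilon_m\to0$ and elementary models with $v_m\ge v_0$ along which the probability converges to a larger limit.

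Multiply all the variables by $\varsigma_m=(1+v_m)^{-1/2}$. By (2) and Lemma A.1, $\mathbb ES^2=1$ and $\operatorname{Var}S^2=O(1/m)$. Also $\mathbb E\bar X^2=O(1/m)$.

Let $A_m$ be the law of the rescaled $x_0$. Let $M_m$ be the average of the laws of the rescaled $\omega_je_j$. Both have mean zero and variance at most one. Along a subsequence, $A_m\Rightarrow A$, $M_m\Rightarrow M$ and $\varsigma_m\to\varsigma$. By uniform integrability, $A$ has mean zero.

For continuous $f$ with $|f|\le1$, the average $m^{-1}\sum_jf(X_j)$ has mean $\int f\,d\{A_m*M_m*\mathcal N(0,\varsigma_m^2)\}$. Its variance is $O(1/m)$, because sampling without replacement gives $|\operatorname{Cov}(f(X_i),f(X_j))|\le1/m$ for $i\ne j$. So the empirical law of the controls converges in probability to $A*M*\mathcal N(0,\varsigma^2)$. Since $\mathbb P[K<\epsilon_m]$ stays away from zero, this limit is $\mathcal N(0,1)$.

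Cramér's (1936) theorem states that every convolution factor of a normal law is normal or degenerate. Hence $A$ is a centered normal law, possibly degenerate, with variance at most $1-\varsigma^2$. So $X_0$ converges to a centered normal law with variance at most $1+(\rho^2-1)\varsigma^2\le\tau^2$. Since $\bar X\to0$ and $S\to1$ in probability,
$$\limsup\mathbb P[|X_0-\bar X|>c'_mS]\le2\bar\Phi(c'/\tau).$$
This is a contradiction. ∎

## Appendix B Proofs of the main results

### B.1 Proof of Theorem 4.1

In this proof, define $F$ with $t=c/s\ge\sqrt3$, so that $F(0)=\alpha_c$. Fix an elementary model. Let $P$ be the rejection probability given $(x,\omega)$, and let $p=\mathbb EP$. By (2) and the definition of $\gamma$,
$$P\le F(R/\nu)+\frac{B^2}{s^2}\,\mathbb E[\gamma(tS)\mid x,\omega].\tag{7}$$

Put $n=\nu-4$. In (4) we have
$$\frac{1+2y}y\le2+\frac{2\nu}{t^2}\le n,$$
because $t^2\ge3$ and $\nu\ge18$. Hence $F(R/\nu)\le\alpha_ce^{-R/n}\le n\alpha_c/(n+R)$.

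For fixed $R$, let $J$ be Poisson with mean $R/2$, and put $\psi=\mathbb E[1/\chi^2_\nu(R)]=\mathbb E[1/(\nu-2+2J)]$. Then
$$R\psi=\mathbb E\frac{2J}{n+2J}=1-n\,\mathbb E\frac1{n+2J}\le1-n\psi.$$
So $\psi\le1/(n+R)$. Substituting these bounds and $\gamma(h)\le h^{-2}$ into (7) gives
$$(n+R)P\le n\alpha_c+\nu B^2/c^2.\tag{8}$$

Suppose that $p>\alpha_c$. Take expectations in (8), multiply by $m$ and apply Lemma A.1:
$$\nu(\Lambda+\Gamma)p<\frac{\nu(N\Lambda+\Gamma)}{mc^2}+(1-p)\Lambda+2\sqrt{p\,\Gamma(N\Lambda+\Gamma/2)}.$$
The last term is at most $(\nu^2/m)p\Gamma+(m/\nu^2)(N\Lambda+\Gamma/2)$. Rearranging gives
$$m\Lambda\Big\{p-\frac{\nu N}{m^2c^2}-\frac1m-\frac N{\nu^2}\Big\}+\frac{\nu\Gamma}m\Big\{p-\frac1{c^2}-\frac{m^2}{2\nu^3}\Big\}<0.$$
One of the two braces must be negative. Now $\nu N<m^2$, and both $1/m+N/\nu^2$ and $m^2/(2\nu^3)$ are at most $2/(m-2)$. Hence $p<c^{-2}+2/(m-2)$. This proves the upper bound, and it does so in every elementary model.

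For the lower bound, the benchmark law has rejection probability $\alpha_c$. Next set every $\sigma_j$ to zero and let $j_0=\lfloor N/(2c^2)\rfloor$. Let the shocks be a random rearrangement of $j_0$ ones, $j_0$ minus ones, and zeros.

When $\eta_0\ne0$, we have $|X_0-\bar X|=N/m$ and $\nu S^2=2j_0-N/m$. The test then rejects, because
$$2j_0\le\frac N{c^2}<\frac Nm+\frac{\nu N^2}{m^2c^2}.$$
The rejection probability is at least $2j_0/N\ge c^{-2}-2/N$. ∎

### B.2 Proof of Theorem 4.2

By equivariance we may take $\delta=0$. Fix an elementary model. We bound the probability of missing $\delta$ in two ways.

First, a miss implies $|X_0-\bar X|>c_mS$. Apply (7) with $c=c_m$. Since $\chi^2_\nu(R)$ increases stochastically in $R$, the conditional expectation in (7) is at most $\gamma_m$. Also $\mathbb EB^2\le Nv/m$. Together with (5), this gives
$$\mathbb P[|X_0-\bar X|>c_mS]\le p_1(v).\tag{9}$$

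Second, a miss implies $X_0>X^{[l]}+\kappa S$ or $X_0<X_{[l]}-\kappa S$. Condition on $x$ and the controls, and put $y=X^{[l]}-x_0$. The first event has conditional probability
$$\bar\Phi\Big(\frac{y+\kappa S}\rho\Big)\le\lambda\bar\Phi(y)+d(\kappa S).$$
If $\lambda\ge2$, we may replace $\bar\Phi(y)$ by $\min\{\bar\Phi(y),\frac12\}$, because the left side is at most one and $d\ge0$.

By Lemma A.4, the first term on the right then has expectation at most $\beta$. By (2) and (5), the second has expectation at most $\theta G(0)+(1-\theta)G(v)$. Changing the sign of all the data gives the same bound for the other event. The miss probability is therefore at most $p_2(v)$, which proves the first claim.

The function $p_1$ is convex, equals $\alpha$ at zero, and tends to infinity. So $\{v:p_1(v)\le\alpha\}=[0,v^*]$. The function $p_2$ is nonincreasing. If $p_2(v^*)\le\alpha$, then $\min\{p_1,p_2\}\le\alpha$ everywhere. Such a $\kappa$ exists because $p_2(v^*)\to2\beta<\alpha$ as $\kappa\to\infty$. ∎

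### B.3 Proof of Corollary 4.1

Let $A$ consist of the $r$ noisiest controls, with mean $\bar X_A$ and variance $S_A^2$. Together with the treated cluster, they satisfy the assumptions with $k=1$. It suffices to show that, for all data, the new interval contains the one computed from $A$.

Let the other controls have mean $\bar X_A+y$. Then
$$\bar X=\bar X_A+\frac{k-1}m\,y,\qquad(m-1)S^2\ge(r-1)S_A^2+\frac{r(k-1)}m\,y^2.$$
By the Cauchy–Schwarz inequality,
$$c_rS_A+\frac{k-1}m|y|\le\Big\{\frac{c_r^2}{r-1}+\frac{k-1}{rm}\Big\}^{1/2}\sqrt{m-1}\,S=c'S.$$
So $\bar X\pm c'S$ contains $\bar X_A\pm c_rS_A$. Also $\kappa S_A\le\kappa'S$, and adding controls can only move $X^{[l]}$ up and $X_{[l]}$ down. ∎

### B.4 Proof of Theorem 4.3

Note that $c_m\to\rho z$. Lemma A.2 and bounded convergence give $\gamma_m\to\gamma(z)$.

*Part 1.* Fix $q>1$. Report $X_0-\bar X\pm qc_mS$ if $K<\epsilon$, and $X_0-\bar X\pm CS$ otherwise, where $C>q\rho z$.

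Apply Lemma A.5 with $v_0=0$, so that $\tau=\rho$. For small $\epsilon$ and large $m$, the probability of a miss with $K<\epsilon$ is at most some $\alpha'<\alpha$. For large $C$ and large $m$, the proof of Theorem 4.1 bounds the probability of a miss with $K\ge\epsilon$ by $\alpha-\alpha'$. Both bounds hold in every elementary model, so the interval is honest.

The Dvoretzky–Kiefer–Wolfowitz inequality and the concentration of $\bar X$ and $S$ show that $\mathbb P^\circ[K\ge\epsilon]$ is exponentially small in $m$. Letting $q\downarrow1$ slowly enough with $m$ proves part 1.

*Part 2.* For fixed $v$,
$$p_1(v)\to2\bar\Phi(z\sqrt{1+v})+\gamma(z)v/\rho^2.$$
This limit equals $\alpha$ at $v=0$, and its slope there is $-z\varphi(z)+\gamma(z)/\rho^2<0$. Hence there is $v_0>0$ such that $v^*\ge v_0$ for all large $m$.

Use the interval of part 1 with $q=1$. If $v\le v_0$, then (9) bounds its miss probability by $\alpha$. If $v\ge v_0$, Lemma A.5 applies with $\tau<\rho$, since $\rho>1$. The argument of part 1 then bounds the miss probability by $\alpha$, for suitable $\epsilon$ and $C$. The interval equals $I^\circ$ whenever $K<\epsilon$, which proves the first claim.

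Now let $\rho>\rho_1$ as well. The ratio $\varphi(z)/\{\rho\varphi(\rho z)\}$ increases in $\rho\ge1$, so it exceeds 2. Choose $a>0$ so small that
$$y=\rho z-a>0\qquad\text{and}\qquad\lambda:=\frac{\varphi(z)}{\rho\varphi(y)}>2.$$
Then $y$ is the positive root of (6), so $d(a)=\alpha/2-\lambda\bar\Phi(y)$.

Take $l=\lfloor N\bar\Phi(y)\rfloor$ and any $\kappa\in(a/\sqrt{1+v_0},\,a)$. Since $d$ is strictly decreasing,
$$p_2(v_0)\to2\lambda\bar\Phi(y)+2d(\kappa\sqrt{1+v_0})<\alpha.$$
So these constants satisfy Step 2 for large $m$.

Under $\mathbb P^\circ$, both $(X^{[l]}-\bar X)/S$ and $(\bar X-X_{[l]})/S$ concentrate exponentially fast at $y$. Since $y+\kappa<\rho z$, the interval equals $I^\circ$ except with exponentially small probability.

*Part 3.* Normalize $\mathbb P^\circ$ to have $\delta=0$, zero shocks and unit control variances. Since $\rho<\rho_0$, there is $\mu>0$ with
$$\Delta:=\mathbb P[|Z+\mu|>z]-\alpha-\rho^2\mu^2z\varphi(z)>0.$$
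Let $\mathbb P'$ have the same noise and i.i.d. shocks, each equal to $\rho\mu$ with probability $m^{-1/2}$ and zero otherwise.

Given $\eta_0=\rho\mu$, the probability that $0\notin I^\circ$ tends to $\mathbb P[|Z+\mu|>z]$.

Given $\eta_0=0$, representation (2) shows that this probability is at least $\mathbb EF(R/\nu)$. Here $R$ is the centered sum of squares of the control shocks, so $\mathbb ER/\nu\le\rho^2\mu^2m^{-1/2}$. By convexity, the probability is at least $\alpha+F'(0)\rho^2\mu^2m^{-1/2}$.

Differentiating (4) gives
$$-F'(0)=\frac2\pi\int_0^{\pi/2}\nu y(1+2y)^{-\nu/2-1}d\phi.$$
The integrand is at most one. It converges to $ae^{-a}$, where $a=z^2/(2\sin^2\phi)$. Differentiating Craig's formula identifies the limit of the integral, and we obtain $F'(0)\to-z\varphi(z)$. Combining the two cases,
$$\mathbb P'[0\notin I^\circ]\ge\alpha+\{\Delta+o(1)\}m^{-1/2}.$$
An honest interval $I$ must therefore have $\mathbb P'[I\ne I^\circ]\ge\{\Delta+o(1)\}m^{-1/2}$.

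The likelihood ratio $L=d\mathbb P'/d\mathbb P^\circ$ satisfies
$$\mathbb E^\circ L^2=\Big(1+\frac{e^{\rho^2\mu^2}-1}m\Big)^m\Big(1+\frac{e^{\mu^2}-1}m\Big)=O(1).$$
The Cauchy–Schwarz inequality gives $\mathbb P'[I\ne I^\circ]^2\le\mathbb E^\circ L^2\cdot\mathbb P^\circ[I\ne I^\circ]$. This proves part 3. ∎

### B.5 Proof of Proposition 4.1

For part 1, add $\delta$ to the shock of one uniformly chosen cluster. The resulting law is in $\mathcal P$. It is a mixture that gives weight $1/N$ to the alternative in question. Hence $\alpha$ is at least $1/N$ times the power.

For part 2, one nonzero shock and zero noise give rejection probability $1/N$ for all large $c$.

For the upper bound, let $\sigma=\max_{j\ge1}\sigma_j$, so that $\sigma_0\le\rho\sigma$. Let $B_\eta$ and $S_\eta$ be the values of $X_0-\bar X$ and $S$ computed from the shocks alone. They differ from the observed values by $O_P(\sigma)$, uniformly over $\mathcal P$. We also have $\sigma=O_P(S)$ uniformly. Indeed, $\sqrt{2\nu}\,S\ge|X_j-X_{j'}|$ for any two controls, and for the noisiest control $j$ this difference is conditionally normal with variance $\sigma^2$.

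Given $\epsilon>0$, there is therefore a constant $C$ such that, outside an event of probability $\epsilon$,
$$|X_0-\bar X|\le|B_\eta|+CS,\qquad S_\eta\le CS.$$
For $c>C$, rejection then implies $|B_\eta|>(c/C-1)S_\eta$.

In terms of the centered shocks, $B_\eta=Nx_0/m$ and $\nu S_\eta^2=\Lambda-Nx_0^2/m$. Since $N/m\le3/2$, for large $c$ the last inequality forces $x_0^2>\Lambda/2$. At most one cluster can have this property, so by exchangeability its probability is at most $1/N$. ∎

## References

Alvarez, L., B. Ferman and K. Wüthrich (2025). Inference with few treated units. arXiv:2504.19841.

Bakirov, N. K. and G. J. Székely (2006). Student's $t$-test for Gaussian scale mixtures. *Journal of Mathematical Sciences* 139, 6497–6505.

Barber, R. F., E. J. Candès, A. Ramdas and R. J. Tibshirani (2021). Predictive inference with the jackknife+. *Annals of Statistics* 49, 486–507.

Conley, T. G. and C. R. Taber (2011). Inference with "difference in differences" with a small number of policy changes. *Review of Economics and Statistics* 93, 113–125.

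Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *IEEE MILCOM*, 571–575.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift* 41, 405–414.

Donald, S. G. and K. Lang (2007). Inference with difference-in-differences and other panel data. *Review of Economics and Statistics* 89, 221–233.

Einbinder, B.-S., S. Feldman, S. Bates, A. N. Angelopoulos, A. Gendler and Y. Romano (2024). Label noise robustness of conformal prediction. *Journal of Machine Learning Research* 25.

Ferman, B. and C. Pinto (2019). Inference in differences-in-differences with few treated groups and heteroskedasticity. *Review of Economics and Statistics* 101, 452–467.

Hagemann, A. (2024). Inference with a single treated cluster. arXiv:2010.04076.

Ibragimov, R. and U. K. Müller (2010). $t$-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28, 453–468.

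Lau, C. P. and X. Li (2025). Cluster-robust inference with a single treated cluster using the $t$-test. arXiv:2511.05710.

Saw, J. G., M. C. K. Yang and T. C. Mo (1984). Chebyshev inequality with estimated mean and variance. *The American Statistician* 38, 130–132.

Schilling, R. L., R. Song and Z. Vondraček (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.
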